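# Adaptive Bandit Linear Optimization Under Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of bandit linear optimization over convex sets when the losses have only a finite moment of order $\alpha\in(1,2]$. In dimension $d$ and over $T$ rounds, it is $\tilde\Theta(\min\{T,\,d^{2-2/\alpha}T^{1/\alpha}\})$. The best previous bound for general convex sets, even with i.i.d. losses, was $\tilde O(d^{3/2-1/\alpha}T^{1/\alpha})$. Our algorithm attains the optimal rate against adaptive adversaries, and it knows neither $\alpha$ nor the moment bound. It explores so that clipping an observation shrinks the expected loss estimate without rotating it. We also show that convexity is needed. There is a set of polynomially many actions on which i.i.d. linear losses force regret $\Omega(\min\{T,\sqrt d\,T^{1/\alpha}\})$. For $\alpha<4/3$, this set is polynomially harder than its own convex hull, which cannot happen with bounded losses.

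**Index Terms.** Linear bandits, heavy-tailed losses, minimax regret, adaptive clipping, stable distributions.

## I. Introduction

### A. Motivation

In bandit linear optimization, a learner repeatedly selects a point of a set $\mathcal K\subset\mathbb R^d$. It observes only the value of an unknown, changing linear loss at that point. For bounded losses, the minimax regret is $\tilde\Theta(d\sqrt T)$ [1]–[3]. Convexity of $\mathcal K$ plays no role in this rate, because a random action can stand in for its mean.

Losses such as financial returns and network delays may have infinite variance. If only a moment of order $\alpha\in(1,2]$ is bounded, the dependence on the horizon becomes $T^{1/\alpha}$ [4], [5]. The dependence on the dimension is less well understood. For stochastic linear bandits, Tajdini, Scarlett and Jamieson [6] proved the bounds

$$
\Omega\big(d^{2-2/\alpha}T^{1/\alpha}\big)\qquad\text{and}\qquad\tilde O\big(d^{3/2-1/\alpha}T^{1/\alpha}\big).\tag{1}
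$$

They differ by a factor $d^{1/\alpha-1/2}$, which approaches $\sqrt d$ as the tails get heavier.

The difficulty comes from clipping. The mean of a clipped observation is a nonlinear function of the action, and fitting a linear model can amplify a nonlinear error by $\sqrt d$ [7]. In addition, the right clipping level depends on $\alpha$ and on the moment bound. In multi-armed bandits, not knowing these parameters provably increases the regret [8].

We ask whether these two costs are necessary in bandit linear optimization, where each realized loss is a linear function with heavy-tailed coefficients.

### B. Main Contributions

On convex sets, both costs can be avoided. Our results are as follows.

- We give an algorithm with regret $\tilde O(d^{2-2/\alpha}T^{1/\alpha})$ on every convex body (Theorem 1). It tolerates an adaptive adversary, and its guarantee holds for all $\alpha\in(1,2]$ and all moment bounds simultaneously.

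- We prove a matching lower bound for i.i.d. linear losses on the Euclidean ball (Theorem 2). This settles the minimax regret over convex sets up to logarithmic factors.

- We construct a finite action set on which i.i.d. linear losses force regret of order $\sqrt d\,T^{1/\alpha}$ (Theorem 3). Reaching a small constant average regret takes $\Omega(d^{\alpha/(2\alpha-2)})$ rounds on this set, and only $\tilde O(d^2)$ rounds on its convex hull.

### C. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The conjugate exponent of $\alpha$ is $\gamma=\alpha/(\alpha-1)\ge2$, so that $d^{2-2/\alpha}=d^{2/\gamma}$. The clipping function is $\psi_\tau(y)=\max\{-\tau,\min\{y,\tau\}\}$. The sphere of radius $\sqrt d$ in $\mathbb R^d$ is $\mathbb S$. The letters $c,C$ denote positive universal constants that may change between lines, and a subscript $\alpha$ allows dependence on $\alpha$. A tilde hides logarithmic factors.

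## II. Related Work

Bubeck, Cesa-Bianchi and Lugosi [4] studied multi-armed bandits under an $\alpha$-th moment condition. For stochastic linear bandits, Shao et al. [5] obtained regret $\tilde O(dT^{1/\alpha})$, which [6] improved to (1). For finite action sets, regret $\tilde O(\sqrt d\,T^{1/\alpha})$ is known in the stochastic case [9] and in the adversarial case [10]. These last two bounds hide logarithms of the number of actions, which become powers of $d$ when a convex body is discretized.

These works let the noise distribution depend arbitrarily on the action. Their upper bounds apply to our setting, with i.i.d. losses in the case of [5], [6], [9]. Their lower bounds need not apply, since we require each realized loss to be affine. Our upper bound uses this requirement, and we do not claim it for arbitrary action-dependent noise.

Adaptation to unknown tails has a price in multi-armed bandits [8], [11], whereas it is possible at the minimax rate in prediction with expert advice [12]. In stochastic optimization, Wang et al. [13] normalize steps by the $\alpha$-th root of accumulated $\alpha$-th powers, for a given $\alpha$. We bound our clipping level by such an accumulator, for all $\alpha$ at once. Multiplicative updates of a clipping level also appear in private learning [14].

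Our algorithm uses continuous exponential weights [15], [16] and a spherical one-point estimator [17]. The fact that a nonlinear link only rescales a regression vector under a Gaussian design is due to Brillinger [18]. Mean-width estimates are used in [19] to control Gaussian exploration in a convex body. The estimate that we need is due to Bizeul and Klartag [20], and we include a proof.

Our finite action set is the Reed–Solomon design of Kautz and Singleton [21]. Its losses exploit a property of skewed $1$-stable laws: a weighted average of independent copies is shifted by an amount proportional to the entropy of the weights. Clifford and Cosma [22] used this property to estimate entropy in data streams.

## III. System Model

Let $\mathcal K\subset\mathbb R^d$ be a known compact set, and let $T\ge3$ be a known horizon. Let $\mathcal F_{t-1}$ contain everything that happened before round $t$.

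In round $t$, the adversary draws an affine function

$$
\ell_t(x)=\langle\theta_t,x\rangle+b_t
$$

from a distribution that may depend on $\mathcal F_{t-1}$. The learner draws an action $x_t\in\mathcal K$, using its past observations and its own randomness. The two draws are independent given $\mathcal F_{t-1}$. The learner then observes only the number $\ell_t(x_t)$. Its regret is

$$
R_T=\sup_{u\in\mathcal K}\ \mathbb E\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u)\big).
$$

The offset $b_t$ allows additive observation noise, and it may be correlated with $\theta_t$. Our lower bounds hold with $b_t=0$.

## IV. Adaptively Clipped Exponential Weights

In this section, $\mathcal K$ is convex. By passing to its affine hull, we may assume that it has nonempty interior. Algorithm 1 summarizes the method.

### A. Spherical Exploration

The learner maintains an exponential weights density $\pi_t$ on $\mathcal K$, with mean $m_t$ and covariance $\Sigma_t$. It samples its action from an ellipsoid centered at $m_t$ and shaped by $\Sigma_t$. Because this distribution is an affine image of a rotation-invariant one, the clipped estimate has expectation $w_t\theta_t$ for a scalar $w_t\in[0,1]$. Clipping thus discounts a round by the same factor for every comparator.

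To keep the variance small, the sampling covariance must be within logarithmic factors of $\Sigma_t$. Such an ellipsoid may extend far outside $\mathcal K$. Lemma 1 below shows that a random point on it nevertheless lies in $\mathcal K$ with high probability.

> **Algorithm 1: Adaptively Clipped Exponential Weights**
>
> **Input:** $\mathcal K$, $T$, and any $\varepsilon>0$.
>
> Set $\kappa=C_0\ln(2d)\sqrt{\ln(48dT^2)}$, with $C_0$ from Lemma 1. Set $N=d^2\ln T$ and $\tau_1=\varepsilon/(\kappa N)$.
>
> For $t=1,\dots,T$:
>
> 1. Set $\eta_t=1/(2\kappa d\tau_t)$. Let $m_t$ and $\Sigma_t$ be the mean and covariance of the density $\pi_t(x)\propto\exp\big(-\eta_t\sum_{s<t}\langle\hat\theta_s,x\rangle\big)$ on $\mathcal K$.
> 2. Draw $g_t$ uniformly from $\mathbb S$, and set $z_t=m_t+\kappa^{-1}\Sigma_t^{1/2}g_t$.
> 3. If $z_t\notin\mathcal K$, play $m_t$ in this and all remaining rounds. Otherwise, play $z_t$ and observe $y_t=\ell_t(z_t)$.
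> 4. Set $\hat\theta_t=\kappa\,\psi_{\tau_t}(y_t)\,\Sigma_t^{-1/2}g_t$.
> 5. Set $c_t=\min\{y_t^2/\tau_t^2,1\}$ and $\tau_{t+1}=\tau_t(1+c_t/N)$.

### B. Adaptive Threshold Updating

The threshold $\tau_t$ sets both the clipping level and the learning rate. Every clipped observation multiplies it by $1+1/N$, so only $O(N)$ observations are clipped before it doubles. As a result, the total expected discount $\mathbb E\sum_t(1-w_t)$ is $\tilde O(d^2)$. By Hölder's inequality, discounting this many rounds costs $\tilde O(d^{2/\gamma}T^{1/\alpha})$, whichever rounds they are.

**Remark 1.** We treat $m_t$ and $\Sigma_t$ as exactly computable. They are moments of a log-concave density and can be approximated by sampling, but we do not analyze that approximation.

## V. Regret Analysis

This section states the upper and lower bounds. The proofs are in the Appendix.

### A. Preliminaries

We make one assumption on the losses.

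**Assumption 1.** There are $\alpha\in(1,2]$ and $\sigma>0$ such that, almost surely,

$$
\mathbb E\big[|\ell_t(x)|^\alpha\mid\mathcal F_{t-1}\big]\le\sigma^\alpha\qquad\text{for all }x\in\mathcal K\text{ and }t\le T.
$$

By Minkowski's inequality, this assumption holds on a set if and only if it holds on its convex hull.

We use three published facts about log-concave distributions.

**Fact 1** (Lovász and Vempala [23]). A real log-concave variable $W$ with mean zero and variance one satisfies $\mathbb P(|W|>r)\le e^{1-r}$ for all $r\ge0$.

**Fact 2** (Klartag [24]). If $Y\in\mathbb R^d$ is log-concave with covariance $A$, then every smooth $f$ satisfies

$$
\operatorname{Var}f(Y)\le C\ln(2d)\,\|A\|\,\mathbb E\|\nabla f(Y)\|^2.
$$

**Fact 3** (stochastic localization [25], [26]). Let $\pi$ be a compactly supported log-concave density, and let $B$ be a standard Brownian motion in $\mathbb R^d$. There is an adapted process of log-concave densities, started at $\pi$ and with the same support, whose means $a_s$ and covariances $A_s$ satisfy

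$$
da_s=A_s\,dB_s,\qquad dA_s=\sum_{i=1}^dH_{i,s}\,dB_{i,s}-A_s^2\,ds.
$$

Here $H_{i,s}=\mathbb E[Y_iYY^\top]$, where $Y$ is a centered sample from the density at time $s$.

### B. Minimax Regret on Convex Sets

The first lemma shows that the proposed actions are almost always feasible.

**Lemma 1.** There is a universal constant $C_0$ with the following property. Let $\pi$ be a log-concave density on a convex body $\mathcal K$, with mean $m$ and covariance $\Sigma$. Let $g$ be uniform on $\mathbb S$. If $\delta\in(0,1)$ and $\kappa\ge C_0\ln(2d)\sqrt{\ln(2/\delta)}$, then

$$
\mathbb P\big(m+\kappa^{-1}\Sigma^{1/2}g\notin\mathcal K\big)\le\delta.
$$

*Proof:* See Appendix A.

The second lemma describes the effect of clipping. It also bounds the discount by a quantity that the learner observes.

**Lemma 2.** Fix $b\in\mathbb R$, $\phi\in\mathbb R^d$ and $\tau>0$. Let $y=b+\langle\phi,g\rangle$, with $g$ uniform on $\mathbb S$, and let $\varrho=(b^2+\|\phi\|^2)^{1/2}$. Then $\mathbb P(y^2\ge\varrho^2/2)\ge1/12$. Moreover, there is $w\in[0,1]$ such that

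$$
\mathbb E[\psi_\tau(y)\,g]=w\phi,\qquad 1-w\le288\,\mathbb E\min\{y^2/\tau^2,1\}.
$$

*Proof:* See Appendix B.

The next two lemmas are deterministic. They hold whenever Steps 1, 4 and 5 are applied to real numbers $y_1,\dots,y_n$ and vectors $g_1,\dots,g_n\in\mathbb S$.

**Lemma 3.** For every $\alpha\in(1,2]$,

$$
\tau_{n+1}^\alpha\le\tau_1^\alpha+\frac3N\sum_{t=1}^n|y_t|^\alpha,\qquad\sum_{t=1}^nc_t\le2N\ln\frac{\tau_{n+1}}{\tau_1}.
$$

*Proof:* See Appendix C.

**Lemma 4.** For $u\in\mathcal K$, let $u'=(1-1/T)u+m_1/T$. Then

$$
\sum_{t=1}^n\langle\hat\theta_t,m_t-u'\rangle\le5\kappa N\tau_{n+1}.
$$

*Proof:* See Appendix D.

Together, these lemmas give the upper bound.

**Theorem 1.** Let $\mathcal K\subset\mathbb R^d$ be compact and convex. For every pair $(\alpha,\sigma)$ for which Assumption 1 holds, Algorithm 1 satisfies

$$
R_T\le C\Lambda^2\,\sigma\,d^{2-2/\alpha}\,T^{1/\alpha}+5\varepsilon,\qquad\Lambda=\ln\big(dT(1+\sigma/\varepsilon)\big).
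$$

*Proof:* See Appendix E.

Every learner also satisfies $R_T\le2\sigma T$. The next theorem shows that the smaller of these two bounds is optimal up to logarithmic factors.

**Theorem 2.** Let $\mathcal K$ be the Euclidean unit ball in $\mathbb R^d$. For every $\alpha\in(1,2]$, $\sigma>0$, horizon $T$ and learner, there are i.i.d. linear losses satisfying Assumption 1 for which

$$
R_T\ge c\,\sigma\min\big\{T,\ d^{2-2/\alpha}T^{1/\alpha}\big\}.
$$

This holds even if the learner knows $\alpha$ and $\sigma$.

*Proof:* See Appendix F.

**Remark 2.** At $\alpha=2$, we recover the classical rate $d\sqrt T$, assuming only a second moment. For $\alpha<2$, Theorem 1 improves the upper bound in (1) by $d^{1/\alpha-1/2}$, up to logarithms. The exponent of $d$ tends to zero as $\alpha\to1$.

**Remark 3.** Neither an adaptive adversary nor ignorance of $(\alpha,\sigma)$ changes the minimax rate by more than logarithmic factors. The input $\varepsilon$ can be taken polynomially small, since $1/\varepsilon$ appears only inside $\Lambda$.

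### C. A Separation for Finite Action Sets

With bounded losses, a learner on a finite set $\mathcal A$ can simulate any point of its convex hull by playing a random action with that mean. With heavy tails, this simulation does not commute with clipping. The following theorem shows that no other method can replace it.

**Theorem 3.** Let $\alpha\in(1,2]$, $k=\lceil\gamma\rceil$ and $d\ge64k^2$. There is a set $\mathcal A\subset\{0,1\}^d$, with $|\mathcal A|\le d^{(k+1)/2}$, that has the following property. For every $\sigma>0$, horizon $T$ and learner on $\mathcal A$, there are i.i.d. linear losses satisfying Assumption 1 for which

$$
R_T\ge c_\alpha\,\sigma\min\big\{T,\ \sqrt d\,T^{1/\alpha}\big\}.
$$

*Proof:* See Appendix G.

**Remark 4.** The sets $\mathcal A$ and $\operatorname{conv}(\mathcal A)$ have the same admissible losses and the same optimal comparator value. Yet for $\alpha<4/3$ and $T\ge d^{\gamma/2}$, Theorems 1 and 3 separate their minimax regrets by a factor $\tilde\Omega(d^{2/\alpha-3/2})$.

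**Remark 5.** Since $\mathcal A$ has polynomial size, Theorem 3 matches the finite-action upper bounds of [9], [10] up to logarithms. Linearity of the realized losses therefore does not improve those bounds.

## VI. Conclusion

We have shown that the minimax regret of heavy-tailed bandit linear optimization over convex sets is $\tilde\Theta(\sigma\min\{T,d^{2-2/\alpha}T^{1/\alpha}\})$. One algorithm attains it for all tail indices and moment bounds. The rate fails on finite action sets when $\alpha<4/3$, so the ability to play mixtures has a polynomial value under heavy tails.

Our guarantees concern expected regret against a fixed comparator. High-probability bounds remain open, as does the exact rate for linear losses on nonconvex sets of exponential size.

## Appendix

### A. Proof of Lemma 1

After an affine change of variables, we may take $m=0$ and $\Sigma=I$. Let

$$
h(x)=\inf\{r>0:x\in r\mathcal K\}.
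$$

This function is convex, subadditive and positively homogeneous, and $\mathcal K=\{h\le1\}$. Let $G$ be a standard Gaussian vector. We first prove the estimate of [20],

$$
\mathbb Eh(G)\le C\ln(2d).\tag{2}
$$

Run the process of Fact 3, and let $\zeta$ be the first time at which $\|A_s-I\|=1/2$. Fix a time and omit it from the notation. For a unit vector $v$, put $H_v=\mathbb E[\langle Y,v\rangle YY^\top]$. Symmetry of the third moment tensor gives $v^\top(\sum_iH_i^2)v=\|H_v\|_F^2$. By Cauchy–Schwarz and Fact 2,

$$
\begin{aligned}
\|H_v\|_F^2&=\mathbb E\big[\langle Y,v\rangle\,Y^\top H_vY\big]\\
&\le\|A\|^{1/2}\operatorname{Var}(Y^\top H_vY)^{1/2}\\
&\le C\sqrt{\ln(2d)}\,\|A\|^{3/2}\|H_v\|_F.
\end{aligned}
$$

Hence $\|\sum_iH_{i,s}^2\|\le V:=C\ln(2d)$ for $s\le\zeta$.

Let $D_s=\sum_i\int_0^{s\wedge\zeta}H_{i,r}\,dB_{i,r}$. The second derivative of $D\mapsto\operatorname{tr}e^D$ in a symmetric direction $H$ is at most $\operatorname{tr}(e^DH^2)$. Itô's formula and Grönwall's inequality therefore give

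$$
\mathbb E\operatorname{tr}e^{\lambda D_s}\le d\,e^{\lambda^2Vs/2}\qquad\text{for all real }\lambda.
$$

By Markov's inequality,

$$
\mathbb P(\|D_s\|\ge1/4)\le2d\exp\big(-1/(32Vs)\big).
$$

Choose $s_0=c/\ln^2(2d)\le1/9$ so that the right side is at most $1/2$ at $s=s_0$. Up to time $\zeta\wedge s_0$, the accumulated drift of $A_s$ has norm at most $9s_0/4\le1/4$. Thus $\zeta\le s_0$ implies $\|D_{s_0}\|\ge1/4$, and so $\mathbb P(\zeta\le s_0)\le1/2$.

Now define

$$
f(s,x)=\mathbb Eh\big(x+\tfrac12\sqrt{s_0-s}\,G\big).
$$

This function is continuous, and it is convex and uniformly Lipschitz in $x$. For $s<s_0$, it is smooth and solves $\partial_sf+\Delta f/8=0$. The drift of $f(s,a_s)$ is therefore

$$
\tfrac12\operatorname{tr}\big(\nabla^2f\,(A_s^2-I/4)\big),
$$

which is nonnegative before $\zeta$. Since $a_s\in\mathcal K$, subadditivity gives $f(s,a_s)\le1+f(0,0)$ for all $s\le s_0$. We also have $f(s_0,a_{s_0})\le1$. Optional stopping at $\zeta\wedge s_0$ yields

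$$
f(0,0)\le1+\tfrac12f(0,0).
$$

As $f(0,0)=\frac12\sqrt{s_0}\,\mathbb Eh(G)$, this proves (2).

By polar decomposition, $\mathbb Eh(g)\le C\,\mathbb Eh(G)$. For a unit vector $v$, Jensen's inequality gives

$$
\mathbb Eh(G)\ge\mathbb Eh(\langle G,v\rangle v)\ge h(v)/\sqrt{2\pi}.
$$

So $h$ is $C\ln(2d)$-Lipschitz. Concentration of Lipschitz functions on $\mathbb S$ now gives

$$
\mathbb P\big(h(g)>C\ln(2d)(1+r)\big)\le2e^{-r^2}.
$$

Taking $r=\sqrt{\ln(2/\delta)}$ completes the proof. ∎

### B. Proof of Lemma 2

By rotation invariance, we may write $y=b+sg_1$, where $s=\|\phi\|$ and $g_1$ is the first coordinate of $g$. This coordinate is symmetric, with $\mathbb Eg_1^2=1$ and $\mathbb Eg_1^4\le3$. Hence $\mathbb Ey^2=\varrho^2$ and $\mathbb Ey^4\le3\varrho^4$. The Paley–Zygmund inequality gives the first claim. It follows that

$$
\mathbb E\min\{y^2/\tau^2,1\}\ge\tfrac1{24}\min\{\varrho^2/\tau^2,1\}.\tag{3}
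$$

If $s=0$, take $w=1$. Otherwise, the components of $\mathbb E[\psi_\tau(y)g]$ orthogonal to $\phi$ vanish by symmetry. This vector therefore equals $w\phi$, where

$$
w=\frac{\mathbb E[g_1\psi_\tau(y)]}{s},\qquad1-w=\frac{\mathbb E[g_1(y-\psi_\tau(y))]}{s}.
$$

Both $\psi_\tau(y)$ and $y-\psi_\tau(y)$ are nondecreasing in $g_1$. Both expressions are thus nonnegative, and $w\in[0,1]$.

Suppose that $\varrho\le\tau/2$. Then $|b|\le\tau/2$, and

$$
|y-\psi_\tau(y)|\le s|g_1|\,\mathbf 1\{s|g_1|>\tau/2\}\le4s^3|g_1|^3/\tau^2.
$$

This gives $1-w\le12\varrho^2/\tau^2$. If instead $\varrho>\tau/2$, we use $1-w\le1$. In both cases, $1-w\le12\min\{\varrho^2/\tau^2,1\}$. Combining this with (3) completes the proof. ∎

### C. Proof of Lemma 3

For $x\in[0,1]$, we have $(1+x)^\alpha\le1+3x$. Also, $c_t\le|y_t|^\alpha/\tau_t^\alpha$ and $c_t/N\le1$. Hence

$$
\tau_{t+1}^\alpha\le\tau_t^\alpha+3|y_t|^\alpha/N.
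$$

Likewise, $\ln(1+x)\ge x/2$ on $[0,1]$ gives $c_t\le2N\ln(\tau_{t+1}/\tau_t)$. Summing both inequalities over $t$ proves the lemma. ∎

### D. Proof of Lemma 4

Let $U$ be the uniform distribution on $\mathcal K$, whose mean is $m_1$. Define

$$
F_t(\eta)=-\frac1\eta\ln\mathbb E_{x\sim U}\exp\Big(-\eta\sum_{s\le t}\langle\hat\theta_s,x\rangle\Big).
$$

By the power mean inequality, $F_t$ is nonincreasing in $\eta$. Since $\eta_{t+1}\le\eta_t$ and $F_0=0$,

$$
\sum_{t=1}^n\big(F_t(\eta_t)-F_{t-1}(\eta_t)\big)\le F_n(\eta_n).\tag{4}
$$

The uniform distribution on $(1-1/T)u+\mathcal K/T$ has mean $u'$. Its relative entropy with respect to $U$ is $d\ln T$. The Gibbs variational principle gives

$$
F_n(\eta_n)\le\sum_{t=1}^n\langle\hat\theta_t,u'\rangle+\frac{d\ln T}{\eta_n}=\sum_{t=1}^n\langle\hat\theta_t,u'\rangle+2\kappa N\tau_n.\tag{5}
$$

For $W$ as in Fact 1, we have $\mathbb E|W|^j\le e\,j!$. Expanding the exponential shows that $\ln\mathbb Ee^{\lambda W}\le6\lambda^2$ for $|\lambda|\le1/2$.

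Under $\pi_t$, the variable $\langle\hat\theta_t,x-m_t\rangle$ is centered and log-concave. Its variance is $\hat\theta_t^\top\Sigma_t\hat\theta_t=\kappa^2d\tau_t^2c_t$, which is at most $1/(4\eta_t^2)$. Therefore,

$$
\begin{aligned}
F_t(\eta_t)-F_{t-1}(\eta_t)&=\langle\hat\theta_t,m_t\rangle-\frac1{\eta_t}\ln\mathbb E_{\pi_t}e^{-\eta_t\langle\hat\theta_t,x-m_t\rangle}\\
&\ge\langle\hat\theta_t,m_t\rangle-3\kappa\tau_tc_t.
\end{aligned}
$$

Finally, Step 5 gives $\sum_{t\le n}\tau_tc_t=N(\tau_{n+1}-\tau_1)$. Combining this with (4) and (5) proves the lemma. ∎

### E. Proof of Theorem 1

Let $\rho$ be the first round with $z_\rho\notin\mathcal K$, or $\infty$ if there is none. Put $T'=\min\{\rho,T\}$. The event $\{t\le T'\}$ belongs to $\mathcal F_{t-1}$. On this event, Lemma 1 gives

$$
\mathbb P(z_t\notin\mathcal K\mid\mathcal F_{t-1})\le\frac1{24dT^2}.\tag{6}
$$

In particular, $\mathbb P(\rho\le T)\le1/(24dT)$.

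For the analysis only, set $y_\rho=\ell_\rho(z_\rho)$, and define $\hat\theta_\rho$, $c_\rho$ and $\tau_{\rho+1}$ by Steps 4 and 5. All the estimates are integrable. Indeed, $\tau_1\le\tau_t\le2^t\tau_1$, so by induction the parameter of $\pi_t$ lies in a deterministic compact set, on which $\Sigma_t^{-1}$ is bounded.

*Step 1: size of the threshold.* For $t\le T'$, put

$$
\phi_t=\kappa^{-1}\Sigma_t^{1/2}\theta_t,\qquad\varrho_t^2=\ell_t(m_t)^2+\|\phi_t\|^2.
$$

Then $y_t=\ell_t(m_t)+\langle\phi_t,g_t\rangle$. Condition on $\mathcal F_{t-1}$ and $\ell_t$. By Lemma 2 and (6), with probability at least $1/24$ we have both $y_t^2\ge\varrho_t^2/2$ and $z_t\in\mathcal K$. Together with Jensen's inequality, this gives

$$
\mathbb E_{g_t}|y_t|^\alpha\le\varrho_t^\alpha\le48\,\mathbb E_{g_t}\big[|\ell_t(z_t)|^\alpha\mathbf 1\{z_t\in\mathcal K\}\big].
$$

Since $z_t$ and $\ell_t$ are conditionally independent, Assumption 1 implies

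$$
\mathbb E\big[|y_t|^\alpha\mid\mathcal F_{t-1}\big]\le\mathbb E\big[\varrho_t^\alpha\mid\mathcal F_{t-1}\big]\le48\sigma^\alpha.\tag{7}
$$

Lemma 3 and Jensen's inequality now yield

$$
\mathbb E\tau_{T'+1}\le\tau_1+144\,\sigma(T/N)^{1/\alpha},\tag{8}
$$

$$
\mathbb E\sum_{t\le T'}c_t\le2N\ln(1+144\,\sigma T/\tau_1)\le CN\Lambda.\tag{9}
$$

*Step 2: reduction to the means.* Fix $u\in\mathcal K$, and let $u'$ be as in Lemma 4. The affine function $\bar\ell_t=\mathbb E[\ell_t\mid\mathcal F_{t-1}]$ is bounded in absolute value by $\sigma$ on $\mathcal K$. The expected regret against $u$ equals $\mathbb E\sum_t(\bar\ell_t(x_t)-\bar\ell_t(u))$.

Replacing $u$ by $u'$ changes this by at most $2\sigma$. The rounds after $\rho$ contribute at most $2\sigma T\,\mathbb P(\rho\le T)$. By (7), $|\bar\ell_t(z_t)-\bar\ell_t(m_t)|\le48\sigma\sqrt d$. Replacing $x_\rho=m_\rho$ by $z_\rho$ therefore costs at most $48\sigma\sqrt d\,\mathbb P(\rho\le T)$. Since $z_t$ has conditional mean $m_t$, we obtain

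$$
\mathbb E\sum_{t\le T}\big(\ell_t(x_t)-\ell_t(u)\big)\le\mathbb E\sum_{t\le T'}\langle\theta_t,m_t-u'\rangle+C\sigma.\tag{10}
$$

*Step 3: the discounted regret.* Apply Lemma 2 given $\mathcal F_{t-1}$ and $\ell_t$. For $t\le T'$, it provides $w_t\in[0,1]$ with

$$
\mathbb E_{g_t}\hat\theta_t=w_t\theta_t,\qquad1-w_t\le288\,\mathbb E_{g_t}c_t.
$$

By Lemma 4 and (8),

$$
\mathbb E\sum_{t\le T'}w_t\langle\theta_t,m_t-u'\rangle=\mathbb E\sum_{t\le T'}\langle\hat\theta_t,m_t-u'\rangle\le5\varepsilon+C\kappa\sigma N^{1/\gamma}T^{1/\alpha}.\tag{11}
$$

*Step 4: the cost of discounting.* Both $m_t$ and $u'$ lie in $\mathcal K$, and both are $\mathcal F_{t-1}$-measurable. Thus $\langle\theta_t,m_t-u'\rangle=\ell_t(m_t)-\ell_t(u')$ has conditional $\alpha$-th moment at most $(2\sigma)^\alpha$. Apply Hölder's inequality jointly over the rounds and the probability space. Using $(1-w_t)^\gamma\le1-w_t$ and (9), we get

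$$
\begin{aligned}
\mathbb E\sum_{t\le T'}(1-w_t)\langle\theta_t,m_t-u'\rangle&\le\Big(\mathbb E\sum_{t\le T'}(1-w_t)\Big)^{1/\gamma}\,2\sigma T^{1/\alpha}\\
&\le C\sigma(N\Lambda)^{1/\gamma}T^{1/\alpha}.
\end{aligned}\tag{12}
$$

Substitute (11) and (12) into (10). The theorem follows from $\kappa\le C\Lambda^{3/2}$, $N\le d^2\Lambda$ and $1/\gamma\le1/2$. ∎

### F. Proof of Theorem 2

Both lower bounds use the following reduction. The *gap* of an action is its mean loss minus the smallest mean loss.

**Lemma 5.** Consider a prior on finitely many distributions of linear losses, each satisfying Assumption 1 with $\sigma=1$. Suppose that, with i.i.d. losses, every learner has expected gap at least $c_0$ in each of the first $T_0$ rounds. Then, for every $T$, $\sigma$ and learner, some i.i.d. linear losses satisfying Assumption 1 force

$$
R_T\ge\tfrac12c_0\,\sigma\min\{T,\ T_0^{1/\gamma}T^{1/\alpha}\}.
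$$

*Proof:* Let $p=\min\{1,T_0/T\}$. Use the losses $\sigma p^{-1/\alpha}I_t\ell_t$, where the $I_t$ are independent Bernoulli variables with mean $p$. These losses satisfy Assumption 1.

Given $(I_t)_{t\le T}$, the learner restricted to the rounds with $I_t=1$ is a learner for the original problem. The number of such rounds is binomial with integer mean $pT\le T_0$. It is therefore at least $pT$ with probability at least $1/2$. The regret, averaged over the prior, is at least $\sigma p^{-1/\alpha}c_0\,pT/2$, which is the claimed bound. ∎

We verify the hypothesis on the ball by the usual coordinate testing argument [27, Ch. 24]. Draw $\mu$ uniformly from $\{\pm d^{-1/2}\}^d$, and let $\sqrt2\,\theta_t\sim\mathcal N(\mu,I)$. Then $\mathbb E\langle\theta_t,x\rangle^2\le1$ on the ball, so Assumption 1 holds with $\sigma=1$.

Let $P_\mu$ be the law of the learner's history up to its choice of $x_t$. Let $\mu^{(i)}$ be $\mu$ with coordinate $i$ negated. An observation at $x\ne0$ contributes $2x_i^2/(d\|x\|^2)$ to $\mathrm{KL}(P_\mu\|P_{\mu^{(i)}})$, and an observation at $0$ contributes nothing. By the chain rule,

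$$
\sum_{i=1}^d\mathrm{KL}(P_\mu\|P_{\mu^{(i)}})\le2(t-1)/d.
$$

By Pinsker's and Jensen's inequalities, the total variation distance, averaged over $i$, is at most $\sqrt{t-1}/d$. This is at most $1/2$ for $t\le T_0:=\lceil d^2/4\rceil$. In these rounds, the expected fraction of coordinates with $x_{t,i}\mu_i\ge0$ is therefore at least $1/4$.

The gap of $x$ is $(1+\langle x,\mu\rangle)/\sqrt2$, and

$$
1+\langle x,\mu\rangle\ge\tfrac12\|x+\mu\|^2\ge\frac{|\{i:x_i\mu_i\ge0\}|}{2d}.
$$

Lemma 5 thus applies with $c_0=1/(8\sqrt2)$. Since $T_0^{1/\gamma}\ge d^{2/\gamma}/2$, the theorem follows. ∎

### G. Proof of Theorem 3

We hide one good action $u$. The other actions have small mean losses, which carry information about $u$. We add mean-zero linear noise that erases this information, except on a very rare event.

*Step 1: the actions.* Let $q$ be the largest power of two with $q^2\le d$. Then $q>\sqrt d/2\ge4k$. Index $q^2$ of the coordinates by $\mathbb F_q\times\mathbb F_q$, and set the others to zero. Let $\mathcal A$ consist of the indicator vectors of the graphs of all polynomials of degree at most $k$ over $\mathbb F_q$. Then $|\mathcal A|=q^{k+1}$.

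Draw $u$ uniformly from $\mathcal A$. For $a\in\mathcal A$, let $J(a)\subseteq\mathbb F_q$ be the set where the polynomials of $a$ and $u$ agree. We have $|J(u)|=q$, and $|J(a)|\le k$ for $a\ne u$.

For fixed $u$, each indicator $\mathbf 1\{i\in J(a)\}$ is a coordinate of $a$. The constant $1$ is also a linear function on $\mathcal A$, since every action has exactly $q$ ones.

Let $\Omega$ be the set of $\omega\in\{\pm1\}^{\mathbb F_q}$ with $\sum_i\omega_i=0$, and write $\mathbb E_\omega$ for the uniform average over $\Omega$. For $s\in(0,1]$, define the linear function

$$
M_{s,\omega}(a)=1+\frac s{2k}\sum_{i\in J(a)}\omega_i.
$$

Because $\omega$ is balanced, $M_{s,\omega}(u)=1$. Hence every $a\in\mathcal A$ satisfies

$$
\tfrac12\le M_{s,\omega}(a)\le\tfrac32,\qquad\mathbb E_\omega M_{s,\omega}(a)=1.\tag{13}
$$

*Step 2: an entropy identity.* We claim that there are $s_1,\dots,s_k\in(0,1]$ and $\beta_1,\dots,\beta_k\in\mathbb R$, not depending on $u$, such that

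$$
\sum_{r=1}^k\beta_r\,\mathbb E_\omega\big[M_{s_r,\omega}(a)\ln M_{s_r,\omega}(a)\big]=|J(a)|\qquad\text{for all }a\ne u.\tag{14}
$$

Moreover, $\sum_r|\beta_r|\le B_k$ for a constant $B_k$ that depends only on $k$.

To prove this, let

$$
\Phi(x)=\frac{(1+x)\ln(1+x)+(1-x)\ln(1-x)}2=\sum_{l\ge1}\frac{x^{2l}}{2l(2l-1)}.
$$

Let $S_j$ be the sum of $j$ fixed coordinates of $\omega$. Since $\omega$ is symmetric and exchangeable, the average in (14) equals $\mathbb E\,\Phi(s_r|S_j|/(2k))$, where $j=|J(a)|$. In particular, (14) holds automatically for $j=0$.

The vectors $\big(\Phi(si/(2k))\big)_{i=1}^k$, for $s\in(0,1]$, span $\mathbb R^k$. Indeed, suppose that $v$ is orthogonal to all of them. Comparing coefficients of the power series in $s$ gives $\sum_iv_i\,i^{2l}=0$ for all $l\ge1$. The Vandermonde determinant then forces $v=0$. We choose $s_1,\dots,s_k$, depending only on $k$, so that the corresponding vectors form a basis.

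Next, the matrix $\big(\mathbb P(|S_j|=i)\big)_{j,i=1}^k$ is lower triangular, with entries in $[0,1]$. Since $q\ge4k$, its $j$-th diagonal entry is at least

$$
\prod_{l=0}^{j-1}\frac{q/2-l}{q-l}\ge4^{-k}.
$$

Its inverse is therefore bounded in terms of $k$ alone. The equations (14) for $j=1,\dots,k$ form a linear system in $\beta$, whose matrix is this triangular matrix times the basis matrix. The claim follows.

*Step 3: the losses.* Put $\delta=1/(2q)$, and define $H>0$ by

$$
\frac{9\,\delta B_kH^{\alpha-1}}{4(\alpha-1)}=\frac1{64}.\tag{15}
$$

Thus $H=c_\alpha q^{1/(\alpha-1)}$. Take a Poisson process of points $(r,\omega,y)\in\{1,\dots,k\}\times\Omega\times(0,H]$ with intensity

$$
\frac{\delta|\beta_r|}{|\Omega|}\,\frac{dy}{y^2}.
$$

Attach to each point the linear function $-\operatorname{sgn}(\beta_r)\,y\,M_{s_r,\omega}(\cdot)$. Let $\xi$ be the compensated sum of these functions. It converges in $L^2$, because $\int_0^Hy^2\,dy/y^2<\infty$. So $\xi$ is a random linear function with mean zero. The losses are independent copies of

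$$
\ell(a)=-\delta|J(a)|+\xi(a).
$$

The action $u$ has mean loss $-1/2$. Every other action has gap at least $1/2-k/(2q)\ge3/8$.

*Step 4: the moment bound.* Fix any $a\in\mathcal A$, and let $\nu$ be the intensity of the jumps of $\xi(a)$. By (13) and (15),

$$
I:=\int|x|^\alpha\,\nu(dx)\le\tfrac94\,\delta B_k\int_0^Hy^{\alpha-2}\,dy=\tfrac1{64}.
$$

The compensated sum of the jumps with $|x|\le1$ has variance at most $I$.

The number $n$ of the remaining jumps is Poisson with some mean $\lambda\le I$. If $\lambda>0$, each of these jumps has $\alpha$-th absolute moment at most $I/\lambda$. By Minkowski's inequality given $n$, their sum has $\alpha$-th absolute moment at most

$$
\mathbb E[n^\alpha]\,I/\lambda\le(1+\lambda)I\le2I.
$$

Their compensator has absolute value at most $I$. Hence

$$
\big(\mathbb E|\xi(a)|^\alpha\big)^{1/\alpha}\le\sqrt I+(2I)^{1/\alpha}+I\le4\sqrt I\le\tfrac12.
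$$

Since $\delta|J(a)|\le1/2$, Assumption 1 holds with $\sigma=1$.

*Step 5: all suboptimal actions look alike.* Fix $a\ne u$, and abbreviate $M=M_{s_r,\omega}(a)$. The substitution $x=yM$ maps the measure $dy/y^2$ on $(0,H]$ to the measure $M\,dx/x^2$ on $(0,HM]$. By (13), this interval contains $(0,H/2]$.

Call a jump of $\xi(a)$ *small* if its magnitude is at most $H/2$, and *large* otherwise. Since $\mathbb E_\omega M=1$, the magnitudes of the small jumps with index $r$ have intensity $\delta|\beta_r|\,dx/x^2$ on $(0,H/2]$. The law of the compensated sum $Z_0$ of all small jumps therefore depends on neither $a$ nor $u$.

By (13) and (14), the compensator of the large jumps is

$$
-\delta\sum_r\beta_r\,\mathbb E_\omega\Big[M\int_{H/2}^{HM}\frac{dx}x\Big]=-\delta\sum_r\beta_r\,\mathbb E_\omega[M\ln(2M)]=-\delta|J(a)|-\delta\ln2\sum_r\beta_r.
$$

Subtracting it cancels the term $-\delta|J(a)|$ in the loss. We are left with

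$$
\ell(a)=\underbrace{Z_0+\delta\ln2\sum_r\beta_r}_{=:Z}\ +\ (\text{sum of the large jumps}).
$$

The expected number of large jumps is at most $2\delta B_k/H\le C_\alpha q^{-\gamma}$. So, for every $a\ne u$, the law of $\ell(a)$ is within total variation distance $C_\alpha q^{-\gamma}$ of the law of $Z$, which depends on neither $a$ nor $u$.

*Step 6: conclusion.* Run the learner on independent copies of $Z$. This run is independent of $u$, so it plays $u$ within $T_0$ rounds with probability at most $T_0/q^{k+1}$. Until it does so, Step 5 lets us couple it with the true run, with failure probability at most $C_\alpha q^{-\gamma}$ per observation. The true run therefore plays $u$ within $T_0$ rounds with probability at most

$$
T_0\,q^{-(k+1)}+(T_0-1)\,C_\alpha q^{-\gamma}.
$$

Take $T_0=\lceil c'_\alpha q^\gamma\rceil$, where $c'_\alpha=\min\{1,1/(4C_\alpha)\}$. Then $T_0\le q^k$, and each of the two terms is at most $1/4$. In each of the first $T_0$ rounds, the expected gap is thus at least $3/16$. Since $T_0^{1/\gamma}\ge c_\alpha\sqrt d$, Lemma 5 completes the proof. ∎

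## References

[1] V. Dani, T. P. Hayes, and S. M. Kakade, "The price of bandit information for online optimization," in *Proc. NIPS*, 2007.

[2] J. Abernethy, E. Hazan, and A. Rakhlin, "Competing in the dark: An efficient algorithm for bandit linear optimization," in *Proc. COLT*, 2008.

[3] S. Bubeck, N. Cesa-Bianchi, and S. M. Kakade, "Towards minimax policies for online linear optimization with bandit feedback," in *Proc. COLT*, 2012.

[4] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Trans. Inf. Theory*, 2013.

[5] H. Shao, X. Yu, I. King, and M. R. Lyu, "Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs," in *Proc. NeurIPS*, 2018.

[6] A. Tajdini, J. Scarlett, and K. Jamieson, "Improved regret bounds for linear bandits with heavy-tailed rewards," arXiv:2506.04775, 2025.

[7] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," in *Proc. ICML*, 2020.

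[8] G. Genalti, L. Marsigli, N. Gatti, and A. M. Metelli, "$(\varepsilon,u)$-adaptive regret minimization in heavy-tailed bandits," in *Proc. COLT*, 2024.

[9] B. Xue, G. Wang, Y. Wang, and L. Zhang, "Nearly optimal regret for stochastic linear bandits with heavy-tailed payoffs," in *Proc. IJCAI*, 2020.

[10] C. Zhao, S. Ito, and S. Li, "Heavy-tailed linear bandits: Adversarial robustness, best-of-both-worlds, and beyond," arXiv preprint, 2025.

[11] G. Genalti and A. M. Metelli, "Parameter-free heavy-tailed bandits," arXiv:2607.29460, 2026.

[12] Y. Shibukawa and S. Ito, "Prediction with expert advice under heavy-tailed losses," arXiv:2610.14904, 2026.

[13] C. Wang, Z. Chen, N. Pappas, H. H. Yang, T. Q. S. Quek, and H. V. Poor, "Adaptive federated learning over the air," arXiv:2403.06528, 2024.

[14] G. Andrew, O. Thakkar, H. B. McMahan, and S. Ramaswamy, "Differentially private learning with adaptive clipping," in *Proc. NeurIPS*, 2021.

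[15] S. Bubeck and R. Eldan, "The entropic barrier: A simple and optimal universal self-concordant barrier," in *Proc. COLT*, 2015.

[16] S. Ito, S. Hirahara, T. Soma, and Y. Yoshida, "Tight first- and second-order regret bounds for adversarial linear bandits," in *Proc. NeurIPS*, 2020.

[17] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *Proc. SODA*, 2005.

[18] D. R. Brillinger, "A generalized linear model with 'Gaussian' regressor variables," in *A Festschrift for Erich L. Lehmann*, 1983.

[19] H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo, "Online Newton method for bandit convex optimisation," in *Proc. COLT*, 2024.

[20] P. Bizeul and B. Klartag, "Distances between non-symmetric convex bodies: Optimal bounds up to polylog factors," arXiv preprint, 2025.

[21] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, 1964.

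[22] P. Clifford and I. Cosma, "A simple sketching algorithm for entropy estimation over streaming data," in *Proc. AISTATS*, 2013.

[23] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, 2007.

[24] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023.

[25] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 2013.

[26] Y. T. Lee and S. Vempala, "Eldan's stochastic localization and the KLS conjecture: Isoperimetry, concentration and mixing," *Ann. of Math.*, 2024.

[27] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
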